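# Minimax Regret in Partially Observable Linear Quadratic Control with Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear quadratic control of a stable, partially observable system whose dynamics and process noise distribution are both unknown. The measurement noise is Gaussian, but the process noise need only have $q>2$ moments. Regret is measured against the optimal causal policy, which is in general nonlinear. For systems of order $n\ge2$, we prove that the minimax regret over $T$ steps is $T^{\max\{1/2,\,(n+1)/(n+q-1)\}}$ up to logarithmic factors. In particular, $n+3$ moments are necessary and sufficient for $\tilde O(\sqrt T)$ regret.

## 1 Introduction

An agent that regulates an unknown system must learn from the same trajectory on which it is charged. Regret measures the price of this learning: it is the accumulated cost in excess of that of the best controller that knows the system. If the dynamics are linear, the cost is quadratic, and only a noisy projection of the state is measured, then the best controller applies a linear feedback to a filtered estimate of the state.

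With Gaussian disturbances (LQG control), the filter is the Kalman filter and finitely many parameters describe the controller. Lale et al. [1] proved a regret bound of $\tilde O(T^{2/3})$ in this setting. Later work reduced it to $\tilde O(\sqrt T)$ [2–4], which cannot be improved in general [5]. For other disturbances, the $\tilde O(\sqrt T)$ bounds of [7, 8] compare the agent with the best *linear* controller. That benchmark is weaker. The optimal filter is now nonlinear and depends on the whole noise distribution, and the best linear controller can itself have linear regret (Remark F.1).

Heavy tails make the optimal filter hard to learn. A large disturbance is only partly visible when it arrives. A controller that knows the distribution may infer the hidden part and counteract it in advance. The agent can learn to do so only from earlier large disturbances, and these are rare. We determine what this costs.

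**Contributions:** We keep the model, cost and benchmark of [1], and allow any centered process noise with $q>2$ moments. It may be discrete or degenerate. We show that the minimax regret is $T^{\alpha}$ up to logarithmic factors, where
$$\alpha=\max\Big\{\frac12,\ \frac{n+1}{n+q-1}\Big\}.$$
The exponent is below $2/3$ once $q>(n+5)/2$, and equals $1/2$ exactly when $q\ge n+3$. Below this threshold, the lower bound holds even if the dynamics are known. The controllability and contractibility assumptions of [1] are not needed.

Our algorithm, ExpForecast, first estimates the impulse response from random inputs. It then controls the system using nonlinear forecasts of the uncontrolled output, which it continues to learn. One tuning is optimal for all $n\ge3$ and $q>2$ simultaneously. The result is statistical: the algorithm aggregates a very large finite family of filters and does not run in polynomial time.

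The analysis has two main steps. We first prove that the optimal filter forgets its past uniformly over noise distributions. A direct discretization of the distribution then leads to the exponent $(n+2)/(n+q)$. To reach the sharp exponent, we show that large forecast errors are essentially confined to a thin set of observations, on which the filter can be described with one dimension fewer.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|v\|_M^2=v^\top Mv$, and $[a;b]$ for vertical stacking. The projection onto the centered ball of radius $\rho$ is $\Pi_\rho$. The system is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+z_t,\qquad x_1=0,$$
with $u_t\in\mathbb R^p$ and $y_t\in\mathbb R^m$. The cost is $c_t=\|y_t\|_Q^2+\|u_t\|_R^2$, with known $Q\succeq0$ and $R\succ0$.

A policy chooses $u_t$ as a measurable function of $y_1,\dots,y_t$ and an independent random seed. Let $\mathcal F_t$ be the $\sigma$-field that these generate. Let $V_T$ be the least value of $\mathbb E\sum_{t\le T}c_t$ over all policies, including those that know the system and the noise distribution. As in [1],
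$$J_*=\lim_{T\to\infty}V_T/T,\qquad \mathrm{REGRET}(T)=\sum_{t=1}^T(c_t-J_*).$$

Fix $n\ge2$, $q>2$, $\kappa\ge1$ and $\gamma\in(0,1)$. Put $\mathbf O_k=[C;CA;\dots;CA^{k-1}]$.

**Assumption 2.1.** The state dimension is at most $n$, $\|B\|,\|C\|\le\kappa$, and $\|A^k\|\le\kappa\gamma^k$ for all $k\ge 0$. The pair $(A,C)$ is observable, and $\|\mathbf O_\nu^\dagger\|\le\kappa$, where $\nu$ is the least $k$ for which $\mathbf O_k$ is injective.

**Assumption 2.2.** All noise variables are independent. We have $z_t\sim\mathcal N(0,\sigma_z^2I)$ with $\sigma_z\in[1/\kappa,\kappa]$. The $w_t$ have a common distribution with $\mathbb Ew_t=0$ and $\mathbb E\|w_t\|^q\le\kappa^q$.

**Remark:** Let $\mathcal S(n,q)$ be the class of such instances. For every $q$, each system covered by [1] belongs to it for suitable $\kappa$ and $\gamma$.

Constants may depend on $(n,m,p,q,\kappa,\gamma,Q,R)$, and $T$ is assumed to exceed such a constant. Both $a\lesssim b$ and $a=\tilde O(b)$ mean $a\le(\log T)^{O(1)}b$. A quantity is *negligible* if it is $O(T^{-j})$ for every fixed $j$. An event holds *with overwhelming probability* if its complement has negligible probability.

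**Definition 2.1.** The Markov parameters are $G_k=CA^{k-1}B$. The uncontrolled state and output are given by $x_1^0=0$, $x^0_{t+1}=Ax_t^0+w_t$ and $b_t=Cx_t^0+z_t$.

Set $u_t=0$ outside $[1,T]$ and $w_t=0$ for $t\le0$. Then $y_t=b_t+\sum_{k\ge1}G_ku_{t-k}$. By induction, $\mathcal F_t$ is generated by the seed and $b_1,\dots,b_t$ under every policy. Put $\hat x_t=\mathbb E[x_t|\mathcal F_t]$ and $\hat x^0_t=\mathbb E[x^0_t|\mathcal F_t]$. The error $\tilde x_t=x_t-\hat x_t=x_t^0-\hat x_t^0$ does not depend on the policy.

Starting from $P_{T+1}=0$, define
$$\Psi_t=R+B^\top P_{t+1}B,\quad K_t=\Psi_t^{-1}B^\top P_{t+1}A,\quad P_t=C^\top QC+A^\top P_{t+1}A-K_t^\top\Psi_tK_t .$$
Comparison with the zero input shows that these matrices have norm $O(1)$. Let $d_t=u_t+K_t\hat x_t$. The following form of the separation principle is proved in Appendix A.

**Lemma 2.1.** Every policy of finite expected cost satisfies $\mathbb E\sum_tc_t=V_T+\mathbb E\sum_t\|d_t\|_{\Psi_t}^2$. The limit $J_*$ exists, and $V_T\le TJ_*$.

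## 3 Explore, then Forecast

The algorithm has one tuning parameter, the exploration length $N$.

> **Algorithm 1: ExpForecast**
>
> **Input:** $T$, $N$, $Q$, $R$. Set $H=\lceil\log^3T\rceil$.
>
> *Explore*
> 1. For $t\le N$, draw $u_t$ independently and uniformly from $\{\pm1\}^p$.
> 2. Estimate the Markov parameters (Section 3.1).
>
> *Forecast and control*, for $t=N+1,\dots,T$
>
> 3. Compute the candidate forecasts $g_t^\theta$ and aggregate them into $\hat Y_t$ (Section 3.3).
> 4. Apply the input (3).

**Theorem 3.1 (Regret Upper Bound).** Let $\sqrt T\le N\le\lceil T^{2/3}\rceil$. Uniformly over $\mathcal S(n,q)$, ExpForecast satisfies
$$\mathbb E\,\mathrm{REGRET}(T)=\tilde O\Big(N+\frac TN+TN^{1-q/2}+T^{\frac{n+1}{n+q-1}}\Big).\tag{1}$$

(i) The bound is $\tilde O(T^\alpha)$ for $N=\lceil\sqrt T\rceil$ whenever $n+q\ge5$. In the remaining case, $n=2$ and $q<3$, it is $\tilde O(T^\alpha)$ for $N=\lceil T^{2/3}\rceil$.

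(ii) If also $\mathbb Ee^{\|w_t\|/\kappa}\le2$ and $N=\lceil\sqrt T\rceil$, then $\mathrm{REGRET}(T)=\tilde O(\sqrt T)$ with overwhelming probability.

Part (ii) applies in particular to every instance in the main theorem of [1].

**Theorem 3.2 (Regret Lower Bound).** Let $m\ge n\ge2$, $p=1$, $Q=I$, $R=1$, and let $\kappa$ be large enough in terms of $(n,q,\gamma)$. There is $c>0$ such that every policy has $\mathbb E\,\mathrm{REGRET}(T)\ge cT^\alpha$ on some instance of $\mathcal S(n,q)$. This also holds for $q=2$, where $\alpha=1$.

Theorem 3.1 is derived in Section 4, and Theorem 3.2 in Appendix F. We first describe the components of the algorithm.

### 3.1 Estimating the Markov Parameters

For $k\le H$, let $\hat G_k$ be the matrix $\frac1{N-H}\sum_{t=1}^{N-H}y_{t+k}u_t^\top$ with its entries truncated to $[-\log T,\log T]$. Set $\hat G_k=0$ for $k>H$, and put
$$\epsilon=\gamma^H+\sum_{k\ge1}\|\hat G_k-G_k\|.$$

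**Lemma 3.1.** We have $\epsilon\lesssim1$ surely, and $\mathbb E\epsilon^q\lesssim N^{-q/2}$. Under the hypothesis of Theorem 3.1(ii), $\epsilon\lesssim N^{-1/2}$ with overwhelming probability.

The proof is in Appendix A.

### 3.2 Compressing the Optimal Filter

Define the past window, the future window and the optimal forecast by
$$X_t=[b_{t-H+1};\dots;b_t],\qquad Y_t=[b_{t+1};\dots;b_{t+H}],\qquad \bar Y_t=\mathbb E[Y_t|\mathcal F_t]=\mathbf O_HA\hat x_t^0 .$$

**Lemma 3.2 (Forgetting).** There is a constant $c>0$ such that $\mathbb E\|\hat x_t^0-\mathbb E[x_t^0|X_t]\|^2=O(e^{-c\sqrt H})$ for all $t\ge H$.

The proof is in Appendix B. The error is negligible, so it suffices to consider functions of $X_t$. Let $\mathbb G=2^{-H}\mathbb Z\cap[-T,T]$, and let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2I_{mH})$.

**Definition 3.1.** An *atomic filter of size $M$* is specified by $\sigma\ge1/T$ and triples $(\pi_{ki},\xi_{ki},\eta_{ki})\in[0,1]\times\mathbb R^{mH}\times\mathbb R^{mH}$ for $k\le2H$ and $i\le M$, with all entries in $\mathbb G$. It is the function
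$$f(x)=\frac{\sum_{\mathbf i}\pi_{\mathbf i}\,\varphi_\sigma(x-\xi_{\mathbf i})\,\eta_{\mathbf i}}{\sum_{\mathbf i}\pi_{\mathbf i}\,\varphi_\sigma(x-\xi_{\mathbf i})},\qquad \pi_{\mathbf i}=\prod_k\pi_{ki_k},\quad \xi_{\mathbf i}=\sum_k\xi_{ki_k},\quad \eta_{\mathbf i}=\sum_k\eta_{ki_k},$$
where $\mathbf i$ ranges over $\{1,\dots,M\}^{2H}$ and $0/0=0$. The set of these filters is $\mathcal C_M$.

Counting parameters gives $\log|\mathcal C_M|\lesssim M$. The Jacobian of $f$ is $\sigma^{-2}$ times a covariance between $\eta_{\mathbf i}$ and $\xi_{\mathbf i}$, so $f$ is $\tilde O(T^4)$-Lipschitz.

Old disturbances can be forecast linearly. Let $\Lambda x$ be $\mathbf O_HA^\nu\mathbf O_\nu^\dagger$ applied to the last $\nu$ blocks of $x$, and put $e_t=Y_t-\Lambda X_t$. Let $x^{\rm old}$ be $x$ with its last $\nu-1$ blocks removed, and define
$$s_\nu(x)=(1+\|x^{\rm old}\|)(1+\|x\|).$$

**Lemma 3.3 (Two-scale compression).** Let $r$ be an integer with $2\le r\le T^{1/(n+1)}$, and put $M_1=H^{n+1}r^{n-1}$ and $M_2=H^{n+1}r^n$. There are $f_1\in\mathcal C_{M_1}$ and $f_2\in\mathcal C_{M_2}$, depending on neither $t$ nor $q$, such that for all $t>2H$ each of the following is $\lesssim r^{2-q}$:

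- (a) $\mathbb E\big[\|f_1(X_t)-\bar Y_t\|^2\,\mathbf 1\{s_\nu(X_t)\le2r\}\big]$;
- (b) $\mathbb E\|f_2(X_t)-\bar Y_t\|^2$;
- (c) $\mathbb E\big[\|e_t\|^2\,\mathbf 1\{\|e_t\|>r\}\big]$;
- (d) $\mathbb E\big[\|e_t\|^2\,\mathbf 1\{\|e_t\|>\sqrt r,\ s_\nu(X_t)>r/2\}\big]$.

The proof is in Appendix C. The lemma explains the exponent. Learning a target of size $\rho$ from the class $\mathcal C_M$ costs about $\rho^2M$. Where $s_\nu\le r$, this is $r^2\cdot r^{n-1}$. Elsewhere it is $(\sqrt r)^2\cdot r^n$. Both equal $r^{n+1}$, which we balance against the truncation error $Tr^{2-q}$.

### 3.3 Learning the Forecast

The routine $\mathrm{Agg}_\rho$ is exponential weighting with delayed feedback [23, 24]. When called at time $t$, it receives predictions $g_{t,i}$ indexed by a finite set $\mathcal I$. The target $\tilde U_t$ is revealed at time $t+H$. The routine returns the average of the $\Pi_\rho g_{t,i}$, with weights proportional to
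$$\exp\Big(-\frac1{8\rho^2}\sum_\tau\|\Pi_\rho g_{\tau,i}-\Pi_\rho\tilde U_\tau\|^2\Big).$$
The sum is over the earlier times $\tau\equiv t\pmod H$ at which the routine was called.

A *candidate* is a tuple $\theta=(G'_1,\dots,G'_H,\Lambda',\nu',r',M_1',M_2')$. Its matrices have entries in $\mathbb G$, and $\nu'\le H$ and $r',M_1',M_2'\le T$ are positive integers. The logarithm of the number of candidates is $\lesssim1$.

For each $\theta$, form the windows $X_t^\theta$ and $Y_t^\theta$ from $b_t^\theta=y_t-\sum_{k\le H}G'_ku_{t-k}$. The candidate maintains two routines. Both use predictions $f(X_t^\theta)-\Lambda'X_t^\theta$ and targets $Y_t^\theta-\Lambda'X_t^\theta$.

- If $s_{\nu'}(X_t^\theta)\le r'$, it calls $\mathrm{Agg}_{r'}$ over $f\in\mathcal C_{M_1'}$.
- Otherwise it calls $\mathrm{Agg}_{\sqrt{r'}}$ over $f\in\mathcal C_{M_2'}$.

Its forecast $g_t^\theta$ is the returned value plus $\Lambda'X_t^\theta$.

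Finally, $\hat Y_t$ is the output of $\mathrm{Agg}_{\sqrt N}$ over all the $g_t^\theta$. The target $\tilde Y_t$ of this last routine is the future window formed from $y_t-\sum_k\hat G_ku_{t-k}$.

### 3.4 Designing the Controller

For $t<T$, let $\mathbf G$ be the $(T-t)\times(T-t)$ block lower triangular matrix with $(i,j)$ block $G_{i-j+1}$. Let $\mathbf Q=I\otimes Q$ and $\mathbf R=I\otimes R$. Denote by $\mathcal K_t(G)$ the first block row of $(\mathbf R+\mathbf G^\top\mathbf Q\mathbf G)^{-1}\mathbf G^\top\mathbf Q$. The noiseless problem on $[t,T]$ has a unique solution, which can be found either by least squares or by the Riccati recursion. Hence
$$K_tx=\mathcal K_t(G)\,[CAx;\dots;CA^{T-t}x].\tag{2}$$
ExpForecast substitutes its estimates into (2). It plays $u_T=0$ and, for $N<t<T$,
$$u_t=-\mathcal K_t(\hat G)\hat\phi_t,\qquad \hat\phi_{t,j}=\hat Y_{t,j}+\sum_{\tau<t}\hat G_{t+j-\tau}u_\tau\quad(1\le j\le T-t).\tag{3}$$
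Here $\hat Y_{t,j}$ is the $j$th block of $\hat Y_t$, and is zero for $j>H$.

## 4 Regret Analysis of ExpForecast

By Lemma 2.1, the expected regret is $O(\mathbb E\sum_t\|d_t\|^2)$. We treat the two phases separately. Put
$$\mathcal U=\sum_{t\le T}\|u_t\|^2,\qquad\mathcal X=\sum_{t\le T}\|\hat x_t^0\|^2,\qquad\mathcal P=\sum_{N<t\le T}\|\hat Y_t-\bar Y_t\|^2 .$$

### 4.1 Regret of the Explore Phase

For $t\le N$ the inputs are bounded, so stability gives $\|\hat x_t-\hat x_t^0\|=O(1)$. Therefore
$$\sum_{t\le N}\|d_t\|^2=O\Big(N+\sum_{t\le N}\|\hat x_t^0\|^2\Big),\tag{4}$$
and the expectation is $O(N)$.

### 4.2 Regret of the Forecast Phase

Since $\hat G\ne G$, the inputs perturb the targets from which later inputs are learned. The next two lemmas, proved in Appendix D, control this loop.

**Lemma 4.1.** Surely,
$$\mathcal U\lesssim N+\sum_{t>N}\|\hat Y_t\|^2\lesssim TN,\qquad\sum_{t>N}\|d_t\|^2\lesssim\mathcal P+\epsilon^2(\mathcal U+\mathcal X).$$

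From now on, $\Xi$ denotes a sum of at most $3H$ nonnegative random variables, each of which exceeds any $x>0$ with probability at most $e^{-x}$. Thus $\mathbb E\Xi\lesssim1$, and $\Xi\lesssim1$ with overwhelming probability.

**Lemma 4.2.** Let $r$ be as in Lemma 3.3. Then
$$\mathcal P\lesssim\mathcal B+\epsilon^2\mathcal U,\qquad\text{where }\ \mathcal B=(N+r^{n+1})(1+\Xi)+\mathcal A .$$
The random variable $\mathcal A\ge0$ is defined without reference to $q$, and $\mathbb E\mathcal A\lesssim T(r^{2-q}+N^{1-q/2})$.

*Proof of Theorem 3.1.* Since $\|\bar Y_t\|=O(\|\hat x_t^0\|)$, the two lemmas give $\mathcal U\le L(\mathcal B+\mathcal X+\epsilon^2\mathcal U)$ for a deterministic $L\lesssim1$. If $2L\epsilon^2\le1$, then $\mathcal U\le2L(\mathcal B+\mathcal X)$. Otherwise we use $\mathcal U\lesssim TN$. As $\epsilon\lesssim1$, we obtain
$$\sum_{t>N}\|d_t\|^2\lesssim\mathcal B+\epsilon^2\mathcal X+TN\,\mathbf 1\{2L\epsilon^2>1\}.\tag{5}$$
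By Lemma 3.1 and Markov's inequality, the last term has mean $\lesssim TN^{1-q/2}$.

The variable $\epsilon$ is $\mathcal F_N$-measurable. For $t>N$,
$$\mathbb E\big[\|\hat x_t^0\|^2\,\big|\,\mathcal F_N\big]\le\mathbb E\big[\|x_t^0\|^2\,\big|\,\mathcal F_N\big]=O\Big(1+\gamma^{t-N}\,\mathbb E\big[\|x_N^0\|^2\,\big|\,\mathcal F_N\big]\Big).$$
Hence $\mathbb E[\epsilon^2\mathcal X]\lesssim N+T\,\mathbb E\epsilon^2\lesssim N+T/N$. Taking $r=\lceil T^{1/(n+q-1)}\rceil$ makes both $r^{n+1}$ and $Tr^{2-q}$ of order $T^{(n+1)/(n+q-1)}$. With (4), this proves (1).

For (i), write $\frac{n+1}{n+q-1}=1-\frac{q-2}{n+q-1}$. If $N=\lceil\sqrt T\rceil$, then $TN^{1-q/2}\le T^{1-(q-2)/4}$, which is at most $T^\alpha$ when $n+q\ge5$. If $n=2$ and $q<3$, then both $T^{2/3}$ and $T^{1-(q-2)/3}$ are at most $T^\alpha$. Part (ii) is proved in Appendix E. ∎

## 5 Related Works

For fully observed systems, $\tilde O(\sqrt T)$ regret was obtained in [10] and shown to be optimal in [11, 12]. Disturbances with heavier tails than Gaussian are studied in [13, 14]. With full observation, quadratic cost and centered noise, the optimal feedback does not depend on the noise distribution, so the difficulty treated here does not arise.

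Under partial observation, the closest works are [1] and its successors. Mania et al. [2] proved that the suboptimality of certainty equivalence is quadratic in the model error, and [3, 4] give $\tilde O(\sqrt T)$ regret for LQG. Polylogarithmic regret is possible against persistently exciting linear controllers [9], while square-root lower bounds hold against the optimal controller [5]. Liu [6] classifies minimax rates on compact affine families of Gaussian models, and finds a rate of at most $\sqrt T$ for positive definite output costs. Theorem 3.2 shows that this ceiling fails under heavy tails. The bounds of [7, 8] allow adversarial noise components and changing costs, but their comparators are linear. We take the use of the uncontrolled output from [7]. Xu [15] studies online control against a prescribed class of possibly nonlinear policies. Forgetting and online learning for the Kalman filter are treated in [16, 17].

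Several of our tools come from other areas. Discretizing Gaussian mixtures by local moment matching is standard in mixture estimation and empirical Bayes [18, 19], where heavy-tailed priors are also known to cause polynomial regret [20]. The proof of Lemma 3.2 adapts the Edwards–Sokal coupling [21] and cluster swapping between two independent samples [22]. The square-root part of Theorem 3.2 follows the perturbation idea of [11, 12], on a system of the same shape as [6, Example 3].

## 6 Conclusion and Future Work

We determined the minimax regret of partially observable linear quadratic control under a moment condition on the process noise, up to logarithmic factors. With at least $n+3$ moments, competing with the optimal nonlinear policy has the same exponent as in the Gaussian case. With fewer moments, learning the distribution of rare large disturbances dominates the regret.

We do not know whether a polynomial-time algorithm attains these rates. Our logarithmic factors have exponents that grow with $n$ and $q$, and we have not optimized them. The analysis also relies on stability and on Gaussian measurement noise.

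# Appendix

Appendix A treats the cost decomposition and the Markov parameters. Appendices B and C establish the two properties of the optimal filter. Appendices D and E complete the upper bound, and Appendix F proves the lower bound. Appendix G contains three auxiliary lemmas.

## A Cost Decomposition and Estimation, Proofs of Lemmas 2.1 and 3.1

*Proof of Lemma 2.1.* The Riccati recursion is equivalent to
$$\|Cx\|_Q^2+\|u\|_R^2+\|Ax+Bu\|^2_{P_{t+1}}=\|x\|^2_{P_t}+\|u+K_tx\|^2_{\Psi_t}.$$
Summing along a trajectory, from any initial state, gives
$$\sum_tc_t=\|x_1\|_{P_1}^2+\sum_t\Big(\|u_t+K_tx_t\|_{\Psi_t}^2+2w_t^\top P_{t+1}(Ax_t+Bu_t)+2z_t^\top QCx_t+\|w_t\|^2_{P_{t+1}}+\|z_t\|_Q^2\Big).\tag{6}$$
Substitute $u_t+K_tx_t=d_t+K_t\tilde x_t$ and take expectations. All cross terms vanish, and only $\mathbb E\sum_t\|d_t\|_{\Psi_t}^2$ depends on the policy. The choice $d_t=0$ is feasible. This proves the first claim, with
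$$V_T=\mathbb E\sum_t\Big(\|K_t\tilde x_t\|_{\Psi_t}^2+\|w_t\|^2_{P_{t+1}}+\|z_t\|_Q^2\Big).\tag{7}$$

In a problem of horizon $T+T'$, reveal $x_{T+1}$ to the controller at time $T+1$. The subsequent estimation errors are distributed as in a fresh problem, so by (6) the last $T'$ steps cost at least $V_{T'}$ in expectation. Thus $V_{T+T'}\ge V_T+V_{T'}$. Also $V_T=O(T)$, so Fekete's lemma gives $J_*=\sup_TV_T/T<\infty$. ∎

*Proof of Lemma 3.1.* Truncation gives $\epsilon\lesssim1$. It can only reduce the error of an entry, since $\|G_k\|\le\log T$. Before truncation, $N-H$ times the error equals
$$\sum_tb_{t+k}u_t^\top+\sum_{j\ge1}G_j\sum_t\big(u_{t+k-j}u_t^\top-\mathbf 1\{j=k\}I\big).$$
Given $(b_t)$, each entry of the first sum is sub-Gaussian with variance proxy $\sum_{t\le N}\|b_t\|^2$. This proxy has $L^{q/2}$ norm $O(N)$. Under the hypothesis of (ii), it is $\lesssim N$ with overwhelming probability.

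Each entry of an inner sum in the second term is a sum of bounded martingale differences, when the terms are ordered by the later of their two time indices. It is therefore sub-Gaussian with variance proxy $O(N)$. Finally, $\sum_j\|G_j\|=O(1)$ and $\sum_{j>H}\|G_j\|$ is negligible. Summing over $k\le H$ proves both claims. ∎

## B Forgetting, Proof of Lemma 3.2

Put $v_1=x^0_{t-H+1}$ and $v_i=w_{t-H+i-1}$ for $2\le i\le H$. These variables are independent and have $L^q$ norms $O(1)$. We have
$$X:=X_t=\sum_iD_iv_i+Z,\qquad x_t^0=\sum_iA^{H-i}v_i .$$
Here $Z\sim\mathcal N(0,\sigma_z^2I)$ is independent of $v$. Block $l$ of $D_i$ is $CA^{l-i}$ for $l\ge i$ and zero otherwise, so $\|D_i^\top D_j\|=O(\gamma^{|i-j|})$.

**Two posterior samples.** Let $h(X,v_1)=\mathbb E[x_t^0|X,v_1]$. By the Markov property, $h=\mathbb E[x_t^0|\mathcal F_t,v_1]$, and so $\hat x_t^0=\mathbb E[h|\mathcal F_t]$. By Jensen's inequality, it suffices to bound $\mathbb E\|h-\mathbb E[h|X]\|^2$.

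Let $v'$ be a conditionally independent copy of $v$ given $X$, and put $\delta=v-v'$. Then
$$\mathbb E\|h-\mathbb E[h|X]\|^2=\frac12\,\mathbb E\Big\langle h(X,v_1)-h(X,v_1'),\ \sum_iA^{H-i}\delta_i\Big\rangle.\tag{8}$$
The terms with $i\le H/2$ contribute $O(\gamma^{H/2})$.

**A swapping symmetry.** Let $\pi$ be the product law of $v$, let $\mathsf p$ be the density of $X$, and write $Dv=\sum_iD_iv_i$. The law of $(X,v,v')$ is
$$\varphi_{\sigma_z}(x-Dv)\,\varphi_{\sigma_z}(x-Dv')\,\mathsf p(x)^{-1}\,dx\,\pi(dv)\,\pi(dv').$$
We have
$$\|x-Dv\|^2+\|x-Dv'\|^2=2\|x-D(v+v')/2\|^2+\tfrac12\|D\delta\|^2 .$$
The law therefore equals $\prod_{i<j}e^{-J_{ij}}\,d\lambda$, where $J_{ij}=\langle D_i\delta_i,D_j\delta_j\rangle/(2\sigma_z^2)$ and the measure $\lambda$ is invariant under each swap $v_i\leftrightarrow v_i'$.

Given $(X,v,v')$, independently declare each pair $i<j$ *closed* with probability $e^{J_{ij}-|J_{ij}|}\ge e^{-2|J_{ij}|}$, and *open* otherwise. Restricted to a fixed configuration of open and closed pairs, the joint law is
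$$\prod_{\rm closed}e^{-|J_{ij}|}\prod_{\rm open}\big(e^{-J_{ij}}-e^{-|J_{ij}|}\big)\,d\lambda .\tag{9}$$
Call an integer $k\in[1,H/2]$ a *cut* if every pair $i\le k<j$ is closed.

Suppose the configuration has a cut $k$, and swap $v_j\leftrightarrow v_j'$ for all $j>k$. This preserves every $|J_{ij}|$, and it preserves $J_{ij}$ on open pairs. It therefore preserves (9). It also fixes $h(X,v_1)-h(X,v_1')$ and negates $\sum_{i>H/2}A^{H-i}\delta_i$. So configurations with a cut contribute zero to the terms $i>H/2$ of (8). By Hölder's inequality, (8) is
$$O\big(\gamma^{H/2}+\Pr(\text{no cut})^{1-2/q}\big).$$

**A cut is likely.** Let $L=\lfloor\sqrt H\rfloor$. A pair is open with probability at most $2\mathbb E|J_{ij}|=O(\gamma^{j-i})$. So all pairs with $j-i>L$ are closed, except with probability $O(H\gamma^L)$.

Consider the odd multiples $k$ of $L$ in $[1,H/2]$. Their number is of order $\sqrt H$, and the intervals $(k-L,k+L]$ are disjoint. The variables
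$$\omega_k(v)=\sum_{k-L<i\le k+L}\gamma^{|i-k|}\|v_i\|$$
are independent and have means $O(1)$. Choose a constant $c'$ with $\Pr(\omega_k(v)>c')\le1/10$. By Hoeffding's inequality, at most a quarter of them exceed $c'$, except with probability $e^{-\Omega(\sqrt H)}$. The same holds for $v'$, which has the same law as $v$.

On these two events, at least half of the $k$ satisfy $\omega_k(v),\omega_k(v')\le c'$. For such $k$,
$$\sum_{i\le k<j,\ j-i\le L}|J_{ij}|=O\big((\omega_k(v)+\omega_k(v'))^2\big)=O(1).$$
Given $(X,v,v')$, all pairs in this sum are closed with probability bounded below by a positive constant. Different $k$ involve disjoint sets of pairs, so these events are conditionally independent. Hence $\Pr(\text{no cut})=O(e^{-c\sqrt H})$ for some $c>0$. ∎

## C Two-Scale Compression, Proof of Lemma 3.3

Write $s=s_\nu$. Let $F_k$ be the matrix whose block at the position of $b_{t-j}$, for $0\le j<H$, is $CA^{k-1-j}$ if $j<k$ and zero otherwise. Let $E_k=\mathbf O_HA^k$. Then
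$$X_t=\sum_{k\ge1}F_kw_{t-k}+Z_t,\qquad Y_t=\sum_{k\ge1}E_kw_{t-k}+\psi_t .$$
Here $Z_t=[z_{t-H+1};\dots;z_t]$, and $\psi_t$ is linear in $w_t,\dots,w_{t+H-1}$ and $z_{t+1},\dots,z_{t+H}$. We have $\|E_k\|=O(\gamma^k)$ and $\|F_k\|=O(\gamma^{(k-H)_+})$. The definitions also give
$$\begin{aligned}
&k<\nu:&&\operatorname{rank}F_k\le n-1\ \text{ and }\ (F_kw)^{\rm old}=0\text{ for all }w;\\
&k\ge\nu:&&\Lambda F_k=E_k .
\end{aligned}\tag{10}$$
Put $S_t=\sum_{k\le2H}F_kw_{t-k}$ and $W_t=\sum_{k\le2H}E_kw_{t-k}$. The omitted lags are negligible in $L^q$.

### C.1 Discretizing a restricted prior

**Claim.** For $k\le2H$, let $\mathcal W_k$ be a Borel subset of $\{\|w\|\le r\}$ such that $F_k\mathcal W_k$ is covered by $M_0$ unit balls. Let $\mathcal E=\{w_{t-k}\in\mathcal W_k\text{ for all }k\le2H\}$. There is an atomic filter $f$ of size $M_0(H+1)^n$ such that, for all $t>2H$ and all Borel sets $U$,
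$$\mathbb E\big[\|f(X_t)-\bar Y_t\|^2\,\mathbf 1\{X_t\in U\}\big]\lesssim r^{2-q}+r^2\Pr(X_t\in U,\ \mathcal E^c).\tag{11}$$

*Proof.* Let $\mathcal E_0=\{\max_{k\le2H}\|w_{t-k}\|\le r\}\supseteq\mathcal E$, and let $f_0(X_t)=\mathbb E[W_t\mathbf 1_{\mathcal E_0}|X_t]$. Since $\|W_t\|=O(\max_{k\le 2H}\|w_{t-k}\|)$, we have $\|f_0\|=O(r)$ and $\mathbb E\|W_t\|^2\mathbf 1_{\mathcal E_0^c}\lesssim r^{2-q}$. With Lemma 3.2, this gives
$$\mathbb E\|f_0(X_t)-\bar Y_t\|^2\lesssim r^{2-q}.$$

Let $\mathsf p$ be the density of $X_t$ and put $\mathsf g=\mathsf pf_0$. Let $\mu_k$ be the law of the process noise restricted to $\mathcal W_k$, without normalization. Define
$$(\mathsf p_1,\mathsf g_1)(x)=\int\Big(1,\ \sum_kE_kv_k\Big)\,\varphi_{\sigma_z}\Big(x-\sum_kF_kv_k\Big)\prod_{k\le2H}\mu_k(dv_k).\tag{12}$$
This is obtained from $(\mathsf p,\mathsf g)$ by restricting to $\mathcal E$ and dropping the lags above $2H$. Shifting $\varphi_{\sigma_z}$ by $h$ changes it by $O(\|h\|)$ in $L^1$. Thus
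$$\int_U\big(r|\mathsf p-\mathsf p_1|+\|\mathsf g-\mathsf g_1\|\big)\le O(r)\Pr(X_t\in U,\ \mathcal E^c)+\text{negligible}.\tag{13}$$

Partition $\mathcal W_k$ into at most $M_0$ cells, each mapped by $F_k$ into a unit ball. On each cell, use Lemma G.1 to replace $\mu_k$ by at most $(H+1)^n$ atoms with the same moments up to degree $H$. To bound the effect, use the Hermite expansion
$$\varphi_\sigma(x-h)=\varphi_\sigma(x)\sum_{j\ge0}\frac{(\|h\|/\sigma)^j}{j!}\,\mathrm{He}_j\Big(\frac{\langle x,h\rangle}{\sigma\|h\|}\Big).$$
Its $j$th term is a polynomial of degree $j$ in $h$, and has $L^1(dx)$ norm at most $(\|h\|/\sigma)^j/\sqrt{j!}$.

Replace one $\mu_k$ at a time, holding the other variables fixed and expanding about the center of each ball. The first factor in (12) is affine in $v_k$ and has norm $O(r)$. So the integrals of the terms with $j<H$ are unchanged. The total change in $L^1$ is $O(Hr)\sum_{j\ge H}\kappa^j/\sqrt{j!}$, which is negligible.

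Now round to $\mathbb G$ the weights (downward), the vectors $F_kv$ and $E_kv$ at each atom $v$, and $\sigma_z$. This is another negligible change in $L^1$. The resulting pair $(\tilde{\mathsf p},\tilde{\mathsf g})$ still satisfies (13), and $f=\tilde{\mathsf g}/\tilde{\mathsf p}$ is an atomic filter with $\|f\|=O(r)$. Finally,
$$\mathsf p\,(f-f_0)=(\mathsf p-\tilde{\mathsf p})f+(\tilde{\mathsf g}-\mathsf g),\qquad\|f-f_0\|=O(r).$$
So $\int_U\mathsf p\|f-f_0\|^2$ is at most $O(r)$ times the right side of (13). This proves (11). ∎

The construction involves neither $t$ nor $q$. The size of a filter can be increased by adding atoms of weight zero.

### C.2 Proof of (a) and (b)

For (b), let every $\mathcal W_k$ be the ball of radius $r$, and let $U$ be the whole space. Then $M_0=O(r^n)$ and $\Pr(\mathcal E^c)\lesssim r^{-q}$, so (11) gives (b).

For (a), take
$$\mathcal W_k=\{w:\|w\|\le r,\ s(F_kw)\le5r\},\qquad U=\{s\le2r\}.$$

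*Covering number.* We show that $O(r^{n-1}\log r)$ unit balls cover $\{v\in\operatorname{range}F_k:s(v)\le5r\}$. For $k<\nu$ this follows from (10), since $\|v\|\le s(v)$. For $k>H$ the range of $F_k$ lies in that of $F_H$.

It remains to treat $\nu\le k\le H$. Here $Cw$ is one of the blocks of $(F_kw)^{\rm old}$, while $\|F_k\|\le\kappa\|C\|/(1-\gamma)$. So the map $v\mapsto v^{\rm old}$, restricted to $\operatorname{range}F_k$, has norm at least $c=(1-\gamma)/\kappa$. If $v_0$ is its top right singular vector, then $\|v^{\rm old}\|\ge c|\langle v,v_0\rangle|$ on this range.

The part of our set with $2^j\le1+\|v\|<2^{j+1}$ therefore lies in a box with one side $O(r2^{-j})$ and at most $n-1$ other sides $O(2^j)$. Only $1\le2^j\le5r$ can occur. Since $n\ge2$, each box is covered by $O(r2^{j(n-2)})=O(r^{n-1})$ unit balls. Summing over $j$ proves the bound, so the filter in the Claim has size at most $M_1$.

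*Exceptional event.* Fix $k$ and write $X_t=v+\xi$ with $v=F_kw_{t-k}$. The vectors $v$ and $\xi$ are independent, with $L^q$ norms $\lesssim1$. Hence $\|\xi\|(1+\|v\|)\le r$, except with probability $\lesssim r^{-q}$.

Suppose this inequality holds and $s(v)>5r$. Then $(1+\|v\|)^2>5r$, so $\|\xi\|\le(1+\|v\|)/5$. It follows that
$$1+\|X_t\|\ge\tfrac45(1+\|v\|),\qquad1+\|X_t^{\rm old}\|\ge1+\|v^{\rm old}\|-\|\xi\|>\frac{4r}{1+\|v\|}.$$
Thus $s(X_t)>2r$, that is, $X_t\notin U$. A union bound over $k$, together with $\Pr(\mathcal E_0^c)\lesssim r^{-q}$, gives $\Pr(X_t\in U,\mathcal E^c)\lesssim r^{-q}$. Now (11) gives (a).

### C.3 Proof of (c) and (d)

Define
$$a=1+\sum_{j=t-\nu+1}^{t+H-1}\|w_j\|,\qquad\beta=1+\Big\|\sum_{k\ge\nu}F_kw_{t-k}\Big\|,\qquad\zeta=1+\sum_{j=t-H+1}^{t+H}\|z_j\|.$$
These variables are independent. The $q$th moments of $a$ and $\beta$, and every fixed moment of $\zeta$, are $\lesssim1$. By (10),
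$$\|e_t\|=O(a\zeta),\qquad s(X_t)=O\big(\beta(a+\beta)\zeta^2\big).$$
The first bound gives $\mathbb E\|e_t\|^q\lesssim1$, which implies (c).

On the event in (d), we claim that $a\beta\zeta^2=\Omega(r)$. If $a\ge\beta$, this follows from $s(X_t)>r/2$. If $a<\beta$, the same condition gives $\beta\zeta=\Omega(\sqrt r)$, while $\|e_t\|>\sqrt r$ gives $a\zeta=\Omega(\sqrt r)$. So the expectation in (d) is at most a constant times
$$\mathbb E\big[(a\zeta)^2(a\beta\zeta^2/r)^{q-2}\big]=r^{2-q}\;\mathbb Ea^q\;\mathbb E\beta^{q-2}\;\mathbb E\zeta^{2q-2}\lesssim r^{2-q}.\qquad∎$$

## D The Closed Loop, Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* The norm of a block Toeplitz matrix is at most the sum of the norms of its defining blocks. Since $R\succ0$, the resolvent identity gives
$$\|\mathcal K_t(\hat G)\|\lesssim1,\qquad\|\mathcal K_t(\hat G)-\mathcal K_t(G)\|\lesssim\epsilon .$$

Consider the noiseless system with state $\xi_t=[u_{t-1};\dots;u_{t-H}]$ and output $\sum_k\hat G_ku_{t-k}$. Its Markov parameters are $\hat G$, and its Riccati matrices satisfy $\|\hat P_t\|,\|\hat\Psi_t\|\lesssim1$. By (2) for this system and (3), we have $\|u_t+\hat K_t\xi_t\|\lesssim\|\hat Y_t\|$. Identity (6) for this system on $[N+1,T]$ now gives
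$$\sum_{t>N}\|u_t\|_R^2\lesssim\|\xi_{N+1}\|^2+\sum_{t>N}\|\hat Y_t\|^2 .$$
The first claim follows, because the exploration inputs are bounded and $\|\hat Y_t\|^2\le N$.

For the second claim, let $\phi_{t,j}=CA^j\hat x_t$ for $1\le j\le T-t$. By (2) and (3),
$$\|d_t\|\lesssim\|\hat\phi_t-\phi_t\|+\epsilon\|\hat x_t\| .$$
For $j\le H$,
$$\hat\phi_{t,j}-\phi_{t,j}=\hat Y_{t,j}-\bar Y_{t,j}+\sum_{\tau<t}(\hat G-G)_{t+j-\tau}\,u_\tau .$$
By Young's convolution inequality, the squared norms of the last term, summed over $t$ and $j\le H$, total at most $H\epsilon^2\mathcal U$. For $j>H$ we have $\hat\phi_{t,j}=0$, and these blocks of $\phi_t$ have total norm $O(\gamma^H\|\hat x_t\|)$. Finally, stability gives $\sum_t\|\hat x_t\|^2=O(\mathcal X+\mathcal U)$. ∎

*Proof of Lemma 4.2.* Let $\theta$ be the candidate with parameters $\nu,r,M_1,M_2$ whose matrices are the roundings of $G_1,\dots,G_H$ and $\Lambda$ to $\mathbb G$. It is admissible, since $M_1\le M_2\le T$ for large $T$.

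By Lemma 4.1, $\|u_t\|\lesssim T$ surely. So $\max_t\|b_t^\theta-b_t\|$ is bounded by a negligible constant. By the Lipschitz bound after Definition 3.1, the differences
$$f_i(X_t^\theta)-f_i(X_t),\qquad\Lambda'X_t^\theta-\Lambda X_t,\qquad Y_t^\theta-Y_t$$
are negligible in $L^2$. Moreover, $s_\nu(X_t)\le2r$ whenever $\theta$ calls its first routine, and $s_\nu(X_t)>r/2$ whenever it calls its second.

Apply Lemma G.3 to both routines with $U_t=e_t$, whose conditional mean is $\bar Y_t-\Lambda X_t$. For the first, compare with $f_1$ and use Lemma 3.3(a),(c). For the second, compare with $f_2$ and use (b),(d). Adding the two bounds gives
$$\sum_{t>N}\|g_t^\theta-\bar Y_t\|^2\lesssim r^2M_1+rM_2+r^2\Xi+\mathcal A',\qquad\mathbb E\mathcal A'\lesssim Tr^{2-q},$$
where $\mathcal A'$ collects the sums on the right side of Lemma G.3.

Next apply Lemma G.3 to the final routine, with $U_t=Y_t$ and comparator $g_t^\theta$. Young's inequality gives $\sum_t\|\tilde Y_t-Y_t\|^2\le H\epsilon^2\mathcal U$. The lemma follows with
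$$\mathcal A=\mathcal A'+\sum_{t>N}\mathbb E\big[\|Y_t\|^2\mathbf 1\{\|Y_t\|>\sqrt N\}\,\big|\,\mathcal F_t\big],$$
because $\mathbb E\|Y_t\|^q\lesssim1$. ∎

## E The High Probability Bound, Proof of Theorem 3.1(ii)

Take $r=\lceil T^{1/(2n+2)}\rceil$. All moments of the noise are finite, and neither $\mathcal A$ nor $f_2$ depends on $q$. So $\mathbb E\mathcal A$ and the error in Lemma 3.3(b) are negligible.

The variables $x_t^0$, and by Jensen's inequality $\hat x_t^0$, are sub-exponential uniformly in $t$. With overwhelming probability, therefore,
$$\max_{t\le T}\big(\|x_t^0\|+\|\hat x_t^0\|\big)\lesssim1,\qquad\mathcal B\lesssim\sqrt T,\qquad\epsilon^2\lesssim T^{-1/2}.$$
On this event, (4), (5) and the bound on $\mathcal U$ preceding (5) give
$$\sum_t\|d_t\|^2\lesssim\sqrt T,\qquad\mathcal U+\sum_t\|x_t\|^2\lesssim T .$$
It remains to bound the other terms of (6).

**Cross terms.** We have
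$$K_t\tilde x_t=\Psi_t^{-1}B^\top P_{t+1}\mathbf O_H^\dagger\,(\mathbf O_HA\tilde x_t),\qquad\mathbf O_HA\tilde x_t=(Y_t-\bar Y_t)-\psi_t,$$
with $\|\mathbf O_H^\dagger\|\le\kappa$. So the cross terms in (6) form four sums $\sum_t\langle g_t,\xi_t\rangle$, with $\xi_t$ equal to $Y_t-\bar Y_t$, $\psi_t$, $w_t$ or $z_t$.

Each satisfies the measurability and centering conditions of Lemma G.2. For the first, use $\mathcal F_t$. For the second and third, use the $\sigma$-field of the seed, $w_{<t}$ and $z_{\le t}$. For the fourth, use that of the seed, $w_{<t}$ and $z_{<t}$.

Each $\xi_t$ is sub-exponential with scale $\lesssim1$. For a suitable $\rho\lesssim1$, it therefore differs negligibly in $L^2$ from the conditionally centered version of $\Pi_\rho\xi_t$. Since $\mathbb E\|g_t\|^2$ is polynomially bounded, this replacement changes the sum by at most $1$ with overwhelming probability. On the event above, $\sum_t\|g_t\|^2\lesssim T$. Lemma G.2 with $\lambda=T^{-1/2}$ now bounds each sum by $\tilde O(\sqrt T)$.

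**Terms that do not depend on the policy.** These form the sum inside (7), whose mean is $V_T$. Its first $2H$ summands are nonnegative and total $\lesssim1$ with overwhelming probability.

For $t>2H$, the vector $\mathbf O_HA\tilde x_t$ differs negligibly in $L^2$ from $W_t-f_2(S_t+Z_t)$. The latter depends only on noise variables with indices in $[t-2H,t]$. Project this vector, $w_t$ and $z_t$ onto a ball of suitable radius $\lesssim1$. Each summand then differs negligibly in $L^1$ from a variable that is $\lesssim1$ surely. These variables are independent within each residue class modulo $2H+1$. By Hoeffding's inequality on each class, the sum is at most $V_T+\tilde O(\sqrt T)$ with overwhelming probability.

Since $V_T\le TJ_*$, the proof is complete. ∎

## F Lower Bound, Proof of Theorem 3.2

We give one construction for each term in $\alpha$. In both, $\sigma_z=1$, and unused outputs are pure measurement noise. We may assume that the policy has finite expected cost.

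### F.1 Known dynamics, unknown noise distribution

Let $\mathrm e_i$ be the standard basis vectors. Take state dimension $n$, $A=\mathrm e_1\mathrm e_n^\top$ and $B=\mathrm e_1$, and let $C$ read the first $n-1$ coordinates. Then $A^2=0$, $\nu=2$, and $\mathbf O_2$ has orthonormal columns. Write $w_t=(\xi_t,h_t)\in\mathbb R^{n-1}\times\mathbb R$. Then
$$y_{t+1}=\xi_t+(h_{t-1}+u_t)\mathrm e_1+z_{t+1},\qquad b_t=\xi_{t-1}+h_{t-2}\mathrm e_1+z_t .$$
For $t\ge2$, with $j_0=\mathbb E\|\xi_t\|^2+m+\frac12\mathbb Eh_t^2$,
$$\mathbb E\big[\|y_{t+1}\|^2+u_t^2\big]=j_0+\tfrac12\,\mathbb E(h_{t-1}+2u_t)^2.\tag{14}$$

Let $r=T^{1/(n+q-1)}$. Choose a constant $D\ge1$ with $\Pr(\|z_t\|\ge D/2)\le1/32$. Let $\xi^1,\dots,\xi^M$ be the points of $D\mathbb Z^{n-1}\cap[r/8,r/4]^{n-1}$. Then $M\le r^{n-1}$ and $M=\Omega(r^{n-1})$.

Given signs $\varsigma_1,\dots,\varsigma_M\in\{\pm1\}$, let $w_t$ equal each of the points $\pm(\xi^i,\varsigma_ir)$ with probability $1/(2T)$, and zero otherwise. This law is centered, and $\mathbb E\|w_t\|^q\le(M/T)(\sqrt n\,r)^q\le n^{q/2}$. So the instance lies in $\mathcal S(n,q)$. The constant $j_0=O(1)$ does not depend on the signs.

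*A controller that knows the signs.* Decode $b_t$ to the nearest point $\xi+h\mathrm e_1$ with $\xi\in\{0,\pm\xi^1,\dots,\pm\xi^M\}$ and $h\in\{0,\pm r\}$. These points are $D$-separated. Those with $\xi=0$ are at distance at least $r/8$ from all the others. The decoded $\xi$ determines an estimate $\hat h$ of $h_{t-1}$, and the controller plays $u_t=-\hat h/2$. By (14),
$$J_*\le j_0+2r^2\Big(\frac M{32T}+\Pr(\|z_t\|\ge r/16)\Big).$$
Hence $TJ_*\le Tj_0+r^2M/16+o(1)$.

*An arbitrary policy.* Draw the signs independently and uniformly. The sequence $(\xi_t)$ is independent of them. Suppose $\xi_{t-1}=\pm\xi^i$ and the index $i$ has not occurred earlier. Then $b_1,\dots,b_t$ do not involve $\varsigma_i$. Given $(\xi_\tau)_{\tau<t}$ and $\mathcal F_t$, the variable $h_{t-1}$ is therefore uniform on $\{\pm r\}$, and $(h_{t-1}+2u_t)^2$ has conditional mean at least $r^2$.

The expected number of first occurrences among $\xi_1,\dots,\xi_{T-2}$ is $M(1-(1-1/T)^{T-2})\ge M/2$. Summing (14) over $2\le t\le T-1$ gives an expected cost of at least $(T-2)j_0+r^2M/4$. So for some choice of signs,
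$$\mathbb E\,\mathrm{REGRET}(T)\ge\tfrac3{16}r^2M-O(1)=\Omega\big(T^{(n+1)/(n+q-1)}\big).$$

**Remark F.1.** In the same system with $n=2$, let $\xi_t\sim\mathcal N(0,1)$ and $h_t=\xi_t^2-1$. Then $h_{t-1}$ is uncorrelated with $b_1,\dots,b_t$, so by (14) no linear controller improves on $u=0$. But $\operatorname{Cov}(h_{t-1},b_{t,1}^2)=2$, so a nonlinear controller saves a positive constant at every step.

### F.2 Unknown dynamics, Gaussian noise

Take state dimension $2$, $A=a\,\mathrm e_2\mathrm e_1^\top$ and $B=\beta\mathrm e_2$. Let $C$ read both coordinates, and let $w_t\sim\mathcal N(0,\operatorname{diag}(1,2-a^2/2))$. With $\delta=T^{-1/4}$, instance 0 has $(a,\beta)=(1,1)$ and instance 1 has $(a,\beta)=(1+\delta/2,1+\delta)$.

Put $\chi_1=0$ and $\chi_t=y_{t,1}/2$ for $t\ge2$. The latter are i.i.d. $\mathcal N(0,1/2)$. Given $\mathcal F_t$, the coordinate $y_{t+1,2}$ is Gaussian with mean $a\chi_t+\beta u_t$. Its variance is $3$ for $t\ge2$, and $3-a^2/2$ for $t=1$. The other coordinates are conditionally independent of it and have the same law in both instances.

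Let $k=a\beta/(1+\beta^2)$. Completing the square gives
$$\mathbb E[\|y_{t+1}\|^2+u_t^2]=J_*+(1+\beta^2)\,\mathbb E(u_t+k\chi_t)^2\qquad(t\ge2).$$
The expected regret in instance $i$ is thus at least $\mathbb E_i\Gamma_i-O(1)$, where $\Gamma_i=\sum_{t<T}(u_t+k_i\chi_t)^2$. Here $k_0=1/2$ and $k_1-k_0\ge\delta/10$.

The two conditional means differ by $\delta(u_t+k_0\chi_t)$. The chain rule for relative entropy therefore gives
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)\le\delta^2\,\mathbb E_0\Gamma_0+O(\delta^2).$$
On the event $\sum_{t<T}\chi_t^2\ge T/4$, whose probability tends to one,
$$\Gamma_0+\Gamma_1\ge\tfrac12(k_1-k_0)^2\sum_{t<T}\chi_t^2\ge\sqrt T/800 .$$

Suppose $\mathbb E_0\Gamma_0\le c\sqrt T$ for a sufficiently small absolute constant $c$. Markov's and Pinsker's inequalities give $\mathbb P_1(\Gamma_0\le\sqrt T/1600)\ge3/4$. Hence $\mathbb P_1(\Gamma_1\ge\sqrt T/1600)\ge1/2$. So one of the two instances has expected regret $\Omega(\sqrt T)$. ∎

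## G Technical Lemmas

**Lemma G.1 (Tchakaloff's theorem [25]).** Let $\mu$ be a finite measure on a bounded Borel set $\mathcal W\subset\mathbb R^n$. There is a nonnegative measure on at most $\binom{n+H}{n}\le(H+1)^n$ points of $\mathcal W$ that gives every polynomial of degree at most $H$ the same integral as $\mu$.

**Lemma G.2.** Let $(\mathcal G_t)$ be a filtration. Suppose $g_t$ is $\mathcal G_t$-measurable, $\xi_t$ is $\mathcal G_{t+H}$-measurable, $\mathbb E[\xi_t|\mathcal G_t]=0$ and $\|\xi_t\|\le\rho$. For each $\lambda>0$,
$$\sum_{t\le T}\langle g_t,\xi_t\rangle\le\frac{\lambda\rho^2}2\sum_{t\le T}\|g_t\|^2+\frac\Xi\lambda .$$

*Proof.* Restrict $t$ to one residue class modulo $H$. By Hoeffding's lemma, the variable $\exp\big(\lambda\sum\langle g_t,\xi_t\rangle-\frac12\lambda^2\rho^2\sum\|g_t\|^2\big)$ has mean at most one. So the positive part of its logarithm exceeds $x$ with probability at most $e^{-x}$. Sum over the $H$ classes. ∎

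**Lemma G.3.** Run $\mathrm{Agg}_\rho$ with targets $\tilde U_t$. Suppose the predictions, and the decision to call the routine at time $t$, are $\mathcal F_t$-measurable. Let $U_t$ be any square-integrable $\mathcal F_{t+H}$-measurable vectors, and put $\bar U_t=\mathbb E[U_t|\mathcal F_t]$. For each fixed $i\in\mathcal I$, the outputs $a_t$ satisfy
$$\sum_t\|a_t-\bar U_t\|^2=O\Big(\rho^2(H\log|\mathcal I|+\Xi)+\sum_t\big(\|g_{t,i}-\bar U_t\|^2+\|\tilde U_t-U_t\|^2+\ell_t\big)\Big),$$
where $\ell_t=\mathbb E[\|U_t\|^2\mathbf 1\{\|U_t\|>\rho\}|\mathcal F_t]$ and the sums run over the calls.

*Proof.* For $y$ in the ball of radius $\rho$, the map $a\mapsto\exp(-\|a-y\|^2/(8\rho^2))$ is concave on that ball. Put $g_t=\Pi_\rho g_{t,i}$. Applying Jensen's inequality and telescoping the total weight in each residue class gives
$$\sum_t\big(\|a_t-\Pi_\rho\tilde U_t\|^2-\|g_t-\Pi_\rho\tilde U_t\|^2\big)\le8\rho^2H\log|\mathcal I| .$$

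Let $U'_t=\mathbb E[\Pi_\rho U_t|\mathcal F_t]$, $\xi_t=\Pi_\rho U_t-U_t'$ and $\Delta_t=\Pi_\rho\tilde U_t-\Pi_\rho U_t+U_t'-g_t$. The left side equals
$$\sum_t\big(\|a_t-g_t\|^2-2\langle a_t-g_t,\ \xi_t+\Delta_t\rangle\big).$$
Since $\|\xi_t\|\le2\rho$, Lemma G.2 with $\lambda=1/(16\rho^2)$ gives
$$2\sum_t\langle a_t-g_t,\xi_t\rangle\le\tfrac14\sum_t\|a_t-g_t\|^2+32\rho^2\Xi .$$
Also $2\langle a_t-g_t,\Delta_t\rangle\le\frac14\|a_t-g_t\|^2+4\|\Delta_t\|^2$. Therefore
$$\sum_t\|a_t-g_t\|^2\le16\rho^2H\log|\mathcal I|+64\rho^2\Xi+8\sum_t\|\Delta_t\|^2 .$$

The projection is nonexpansive and fixes $U'_t$. Hence $\|g_t-U_t'\|\le\|g_{t,i}-U_t'\|$ and $\|\Delta_t\|\le\|\tilde U_t-U_t\|+\|g_{t,i}-U_t'\|$. Jensen's inequality gives $\|U_t'-\bar U_t\|^2\le\ell_t$. The triangle inequality completes the proof. ∎
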